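# Sharp Rates for Dynamic Treatment Regimens under Stagewise Risk Controls: The Cost of Backward Induction and How to Avoid It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Fu and Zeng (2024a) use backward induction to learn $T$-stage treatment regimens with one risk constraint per stage. Under a geometric noise condition with exponent $\alpha$, their main theorem bounds the absolute error in value by $n^{-\rho}$ for every $\rho<\alpha/(3\alpha+2)$. We determine the minimax exponent. It is $\alpha/(1+\alpha)$ for $T=1$ and $2^{2-T}\alpha/(1+3\alpha)$ for $T\ge2$. An adaptive polynomial-time estimator attains it up to logarithms. This improves their bound for one and two stages, and shows that their bound cannot hold for longer horizons. We then remove the loss over stages by learning all rules jointly. Under the same assumptions, the one-sided regret has exponent $\alpha/(1+\alpha)$ for every $T$, with no constraint violation. The joint method also controls the risks incurred under the learned regimen, without the acute risk assumption and without positivity. If the inverse probability weights have tail exponent $\kappa$, its regret exponent is $\min\{1/2,(1+1/\alpha+1/\kappa)^{-1}\}$, which is optimal.

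**Keywords:** Dynamic treatment regimens, Benefit-risk tradeoff, Backward induction, Minimax rates, Weak overlap.

## 1 Introduction

A dynamic treatment regimen (DTR) selects each of a patient's treatments from the history observed so far. In chronic disease the more effective treatment is often the more toxic one. It is therefore natural to maximize the expected total reward while limiting the expected adverse outcome at each stage.

Wang et al. (2018) formulated this problem for one stage. Liu et al. (2024a), henceforth LWFZ, combined that formulation with the backward learning method of Zhao et al. (2015). Their Theorem 2 asserts that the regimen $g^*$ defined by backward induction is optimal when risks are acute. Their Theorem 5 bounds $|\mathcal V(\hat g)-\mathcal V(g^*)|$, where $\mathcal V$ is the value and $\hat g$ is a constrained support vector machine. After tuning, the bound has any exponent below $\alpha/(3\alpha+2)$, whatever the number of stages. The constraints hold up to a vanishing excess.

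Related work treats other constraints or other classes of rules. Liu et al. (2024b) control a cumulative risk through a Lagrange function. Lei and Qu (2026) optimize a quantile under cumulative constraints and prove asymptotic feasibility. Sakaguchi (2021) handles budget constraints by simultaneous maximization over VC classes, and shows that backward induction can fail over restricted classes. These papers assume positivity. For unconstrained single-stage problems, Jin et al. (2022) and Sakhi et al. (2024) weaken positivity by maximizing lower confidence bounds. We know of no earlier work that determines the rate in Theorem 5 of LWFZ.

We make two contributions. The first is the sharp form of that theorem, in which every stage after the second halves the exponent. The second is a joint estimator whose regret exponent does not depend on $T$.

| Quantity | Exponent in LWFZ | Exponent here |
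|---|---|---|
| Absolute error, $T=1$ | below $\frac{\alpha}{3\alpha+2}$ | $\frac{\alpha}{1+\alpha}$, sharp |
| Absolute error, $T\ge2$ | below $\frac{\alpha}{3\alpha+2}$ | $2^{2-T}\frac{\alpha}{1+3\alpha}$, sharp |
| Regret $\mathcal V(g^*)-\mathcal V(\hat g)$, any $T$ | below $\frac{\alpha}{3\alpha+2}$ | $\frac{\alpha}{1+\alpha}$ |
| Regret under the actual risks and weak overlap | not covered | $\min\{\frac12,\frac1{1+1/\alpha+1/\kappa}\}$, sharp |

We also show that $g^*$ can violate the actual risk constraints even when risks are acute. Moreover, the assumptions of LWFZ force $\alpha\le1$. Their exponent is thus always below $1/5$, and their limiting rate $n^{-1/3}$ does not occur.

Several tools are borrowed. Predicting from the smallest statistically significant neighborhood is due to Balsubramani et al. (2019). Dyadic rules for constrained classification and scale-dependent penalties appear in Scott and Nowak (2005, 2006), and tightened empirical constraints in Rigollet and Tong (2011). The logarithmic confidence bound is that of Sakhi et al. (2024). Moment-matching priors come from Lepski et al. (1999) and Cai and Low (2011). The exponent $\alpha/(1+\alpha)$ is familiar from unconstrained low-noise classification (Steinwart and Christmann, 2008, Chapter 8).

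Section 2 describes the problem and the estimators. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 Method

### 2.1 DTRs under stagewise risk constraints

We observe $n$ independent copies of $(H_t,A_t,Y_t,R_t)_{t=1}^T$ from a sequentially randomized trial. The history $H_t$ lies in a compact set $\mathcal H_t\subset[0,1]^{d_t}$, and $H_{t+1}$ determines $(H_t,A_t)$. Given everything that precedes it, the treatment $A_t\in\{-1,1\}$ has known law $p(\cdot|H_t)$. Outcomes are bounded. We scale them so that $Y_t\ge0$, $\sum_tY_t\le1$ and $R_t\in[0,1]$ under all treatments.

A regimen is a sequence $g=(g_1,\dots,g_T)$ of measurable rules $g_t:\mathcal H_t\to\{-1,1\}$. Let $P^g$ be the law obtained by setting $A_t=g_t(H_t)$ at every stage. The goal is to solve
$$\max_g\ \mathcal V(g):=E^g\Big[\sum_tY_t\Big]\quad\text{subject to}\quad\mathcal R_t(g):=E^g[R_t]\le\tau_t,\quad t=1,\dots,T.\tag{1}$$
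We call $\mathcal R_t$ the *actual risk*. The estimator and error bounds of LWFZ use instead the *one-step* constraints
$$r_t(g_t):=E\Big[\frac{R_t\,\mathbb I(A_t=g_t(H_t))}{p(A_t|H_t)}\Big]\le\tau_t,\quad t=1,\dots,T.\tag{2}$$
We give results for both.

### 2.2 The backward target and Fisher consistency

For an outcome $Z$ at stage $t$, write $m_Z(h,a)=E[Z|H_t=h,A_t=a]$ and $\delta_Z(h)=m_Z(h,1)-m_Z(h,-1)$. Starting from $U_{T+1}=0$, define for $t=T,\dots,1$
$$Q_t=Y_t+U_{t+1}(H_{t+1}),\qquad g_{t,\tau}\in\arg\max_{g:\,r_t(g)\le\tau}E[m_{Q_t}(H_t,g(H_t))],$$
$$g_t^*=g_{t,\tau_t},\qquad U_t(h)=m_{Q_t}(h,g_t^*(h)).$$
This is the regimen $g^*$ of LWFZ. Put $\tau_{t,\min}=r_t(-\operatorname{sign}\delta_{R_t})$ and $\tau_{t,\max}=r_t(\operatorname{sign}\delta_{Q_t})$.

The acute risk assumption says that the potential value of $R_t$ depends only on the treatment at stage $t$. LWFZ deduce from it that $\mathcal R_t(g)=r_t(g_t)$. This does not follow, because earlier treatments can change $g_t(H_t)$.

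**Example.** Let $T=2$, and let $V$ have the triangular density on $[-1,1]$. Up to rescaling, take $H_1=V$ and $H_2=(V,A_1)$. Assign treatments by fair coins, and set
$$R_t=\mathbb I(A_t=1),\qquad Y_1=R_1(2+V)/8,\qquad Y_2=R_2(3+A_1+V)/8.$$
With $\tau_1=3/4$ and $\tau_2=1/2$, all assumptions of LWFZ hold, with $\alpha_td_t=1$ in their notation. Here $g_2^*=A_1$ and $\delta_{Q_1}=(3+V)/4$, so $g_1^*$ treats the upper three quarters of $V$. Hence $\mathcal R_2(g^*)=3/4>\tau_2$, and $g^*$ is infeasible for (1).

Nor is $g^*$ optimal under (2). The rule $g_2=A_1g_1^*(V)$ has $r_2(g_2)=1/2$. Used after $g_1^*$, it treats every patient and gives a larger value.

Approximating $g^*$ and solving (1) are therefore different tasks, and we give an estimator for each. A *cube of level $j$* is a cell of the dyadic partition of $[0,1]^{d_t}$ with side $2^{-j}$. Set $J=\lceil\log_2n\rceil$.

### 2.3 Estimating the backward target using empirical data

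**Algorithm 1.** Let $\ell=(\log n)/n$ and $\epsilon_0=C_0\sqrt\ell$, where $C_0$ is a sufficiently large constant. It depends only on $T$, the dimensions, and the lower bound $c_1$ on the treatment probabilities. Split the sample into $2T$ folds of size $\lfloor n/(2T)\rfloor$. For $t=T,\dots,1$, form
$$\hat Q_t=\sum_{s=t}^TY_s\prod_{k=t+1}^s\frac{\mathbb I(A_k=\hat g_k(H_k))}{p(A_k|H_k)},$$
and use two fresh folds as follows.

1. *Candidates.* For $\lambda\in\{0,1/n,2/n,\dots,n\}$ and each cube $I$ of level at most $J$, compute on the first fold
$$M_\lambda(I)=\mathbb P_n\Big[\mathbb I(H_t\in I)\frac{A_t(\hat Q_t-\lambda R_t)}{p(A_t|H_t)}\Big],\qquad\omega_\lambda(I)=C_0(1+\lambda)\sqrt{\ell\,\{\mathbb P_n(H_t\in I)+\ell\}}.$$
Call $I$ significant if $|M_\lambda(I)|>\omega_\lambda(I)$. Let $\tilde g_\lambda(h)$ be the sign of $M_\lambda$ on the smallest significant cube containing $h$, or $1$ if there is none.

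2. *Multiplier.* On the second fold, let $\hat v(g)$ and $\hat r(g)$ be the averages of $\hat Q_t$ and $R_t$ multiplied by $\mathbb I(A_t=g(H_t))/p(A_t|H_t)$. Call $\lambda$ a crossing if $\hat r(\tilde g_\lambda)>\tau_t-\epsilon_0\ge\hat r(\tilde g_{\lambda+1/n})$. Choose the crossing $\hat\lambda$ that minimizes
$$\hat D(\lambda)=\max_\mu\big[\hat v(\tilde g_\mu)-\lambda\{\hat r(\tilde g_\mu)-\tau_t\}\big],$$
where $\mu$ ranges over the grid. If there is no crossing, take any rule as $\hat g_t$.

3. *Calibration.* Replace $\tilde g_{\hat\lambda}$ by $\tilde g_{\hat\lambda+1/n}$ on an initial segment of $[0,1]^{d_t}$ in lexicographic order. Enlarge the segment one second-fold observation at a time until $\hat r\le\tau_t-\epsilon_0$. The resulting rule is $\hat g_t$.

Only occupied cubes can be significant, so the algorithm takes polynomially many arithmetic operations.

### 2.4 Estimating DTRs with certified risks

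A *plan* $\pi$ consists of maps $\pi_{t,j}:[0,1]^{d_t}\to\{-1,0,1\}$ for $t\le T$ and $0\le j\le J$. The map $\pi_{t,j}$ is constant on cubes of level $\lfloor j/d_t\rfloor$. The label $0$ means undecided, and we require $\pi_{t,j+1}=\pi_{t,j}$ wherever $\pi_{t,j}\ne0$. The regimen $g^\pi$ follows $\pi_{t,J}$, with $0$ replaced by $1$.

Define
$$G_j=\{A_t=\pi_{t,j}(H_t)\text{ for all }t\},\qquad\Sigma_j=G_j\setminus G_{j-1},\qquad W=\prod_{t=1}^T\frac1{p(A_t|H_t)},$$
with $G_{-1}=\emptyset$. Thus $\Sigma_j$ contains the patients who follow the plan and whose treatments are first fully decided at resolution $j$.

Fix a confidence parameter $x\in[1,n]$. For $k\in\mathbb Z$, let $u_k=2^k\sqrt n$ and $x_{j,k}=3T2^j+|k|+x$. For an outcome $Z\in[0,1]$, set
$$\mathrm{LB}(Z,\pi)=\sum_{j=0}^J\ \sup_{k\in\mathbb Z}\ u_k\Big\{\mathbb P_n\log\Big(1+\frac{ZW\,\mathbb I_{\Sigma_j}}{u_k}\Big)-\frac{x_{j,k}}n\Big\}.\tag{3}$$
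Every summand is nonnegative, as one sees by letting $k\to-\infty$.

**Algorithm 2.** Maximize $\mathrm{LB}(\sum_tY_t,\pi)$ over the plans with $\mathrm{LB}(1-R_t,\pi)\ge1-\tau_t$ for all $t$. Return $\hat g=g^\pi$ for a maximizer, or abstain if no plan qualifies.

We also use two variants. The *mixture version* optimizes over probability distributions on plans, with $\mathrm{LB}$ extended linearly, and draws one plan per patient at baseline. The *one-step version* targets (2). It computes the $t$-th constraint by applying (3), with $T=1$, to $(H_t,A_t,1-R_t)$ and $(\pi_{t,j})_j$.

## 3 Theoretical Properties

For a rule $g$ on $\mathcal H_t$, let $\Delta_g(h)$ be the distance from $h$ to $\{h'\in\mathcal H_t:g(h')\ne g(h)\}$. The following conditions are required at every stage.

**Assumption 1 (Positivity).** $p(a|H_t)\ge c_1>0$ for $a=\pm1$.

**Assumption 2 (Active constraints).** For some $\delta_0>0$, $[\tau_t-2\delta_0,\tau_t+2\delta_0]\subset(\tau_{t,\min},\tau_{t,\max})$. Also $P(\delta_{Q_t}\delta_{R_t}=0)=0$, and $\delta_{Q_t}(H_t)/\delta_{R_t}(H_t)$ has a continuous density. We write $B$ for a bound on this density over $[-1,2+1/\delta_0]$.

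**Assumption 3 (Geometric noise).** Whenever $|\tau-\tau_t|\le2\delta_0$, a version of $g_{t,\tau}$ satisfies $P(\Delta_{g_{t,\tau}}(H_t)\le s)\le Ks^{\alpha d_t}$ for all $s>0$.

These conditions follow from the hypotheses of Theorem 5 of LWFZ, with $\alpha=\min_t\alpha_t$. Their noise condition, modeled on Steinwart and Scovel (2007), reads $E\exp(-\tilde\Delta^2/s)\le K_ts^{\alpha_td_t/2}$. Here $\tilde\Delta\le\Delta_{g_{t,\tau}}$, since $\tilde\Delta$ also registers sign changes of $\delta_{Q_t}$. Markov's inequality then gives Assumption 3. If $\delta_{Q_t}>0$ everywhere, the two distances agree, and integration gives the converse up to a constant.

**Proposition 1.** *Assumptions 1–3 imply $\alpha\le1$.*

Define
$$\rho_1=\frac{\alpha}{1+\alpha},\qquad\rho_T=2^{2-T}\frac{\alpha}{1+3\alpha}\quad(T\ge2).$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold. There are $C$ and $n_0$, depending only on $T$, the dimensions and the constants in these assumptions, such that the following holds for $n\ge n_0$. With probability at least $1-1/n$, the output of Algorithm 1 satisfies*
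$$r_t(\hat g_t)\le\tau_t\ \text{ for all }t,\qquad|\mathcal V(\hat g)-\mathcal V(g^*)|\le C\Big(\frac{\log^3n}{n}\Big)^{\rho_T}.$$

**Theorem 3.** *Let $T\ge2$ and $d_1=\dots=d_T=d$. Let $\alpha\in(0,1)$, or $\alpha=d=1$. Take $\tau_1=3/4$ and $\tau_t=1/2$ for $t\ge2$. There are $K,c>0$ such that, for all large $n$ and every estimator $\hat g$, some distribution gives*
$$P\big(|\mathcal V(\hat g)-\mathcal V(g^*)|\ge c\,n^{-\rho_T}/\log^2n\big)\ge1/3.$$
*This distribution has acute risks and $\delta_{Q_t}>0$. It satisfies Assumptions 1–3 with $c_1=1/2$, $\delta_0=1/10$ and $B=6T$.*

The halving has a simple source. Near a constrained decision boundary the reward contrast does not vanish, so patients who are hard to classify still affect the value. Uncertainty about a fraction $w$ of patients at one stage can shift the preceding contrast by $\sqrt w$ for a fraction $\sqrt w$ of patients. A bounded density allows all of those patients to lie within $\sqrt w$ of their own threshold.

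**Remark 4.** For $T\le2$ we have $\rho_T>\alpha/(3\alpha+2)$. For $T\ge3$ the inequality is reversed. The constants in Theorem 5 of LWFZ are uniform over the distributions in Theorem 3, so no estimator can satisfy their absolute error bound there. Our construction encodes discrete history by position in $[0,1]^d$. If $H_t$ must list every earlier variable as a separate coordinate, the contradiction persists for $T\ge6$; see Section A.3.

We next turn to regret. Call a regimen $g$ *$(\alpha,\kappa,K)$-regular* if, for all $t$ and all $s,v>0$,
$$P^g(\Delta_{g_t}(H_t)\le s)\le Ks^{\alpha d_t},\qquad P^g(W>v)\le(K/v)^\kappa.$$
Here $\alpha\in(0,\infty)$ and $\kappa\in(0,\infty]$, and $\kappa=\infty$ means $W\le K$. The condition concerns one regimen under its own law, so Proposition 1 does not restrict $\alpha$. Put
$$\theta=\frac1\alpha+\frac1\kappa,\qquad\varrho=\min\Big\{\frac12,\frac1{1+\theta}\Big\},\qquad\epsilon_n=CT\Big(\frac xn\Big)^{\varrho}\Big(\log\frac{en}x\Big)^{\mathbb I(\theta=1)}.$$

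**Theorem 5.** *There is $C$, depending only on $(\alpha,\kappa,K,\max_td_t)$, for which the following statements hold. Neither Assumptions 1–3 nor acute risk is required.*

*(a) For every distribution, the probability that Algorithm 2 or its mixture version returns a regimen violating (1) is at most $2Te^{-x}$.*

*(b) Let $g$ be regular with $\mathcal R_t(g)\le\tau_t-\epsilon_n$ for all $t$. With probability at least $1-3(T+1)e^{-x}$, Algorithm 2 returns a regimen feasible for (1) with $\mathcal V(\hat g)\ge\mathcal V(g)-\epsilon_n$.*

*(c) Let $g$ be regular and feasible for (1). Suppose that some regular $g^0$ has $\mathcal R_t(g^0)\le\tau_t-\zeta$ for all $t$, where $\epsilon_n\le\zeta\le1$. With probability at least $1-4(T+1)e^{-x}$, the mixture version returns a feasible regimen with $\mathcal V(\hat g)\ge\mathcal V(g)-2\epsilon_n/\zeta$.*

Part (c) applies in particular to a solution of (1) whenever that solution is regular. The next result uses only the hypotheses of LWFZ, with their constraints and their benchmark.

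**Corollary 6.** *Suppose that Assumptions 1–3 hold. There are $c,C>0$, not depending on $B$, such that the following holds for $1\le x\le cn$. With probability at least $1-3(T+1)e^{-x}$, the one-step version of Algorithm 2 returns a deterministic regimen that satisfies (2) and*
$$\mathcal V(g^*)-\mathcal V(\hat g)\le C\Big(\frac xn\Big)^{\alpha/(1+\alpha)}\Big(\log\frac{en}x\Big)^{\mathbb I(\alpha=1)}.$$

This is consistent with Theorem 3, because a jointly learned regimen may have a larger value than $g^*$. Finally, the exponent $\varrho$ cannot be improved, even for one stage.

**Theorem 7.** *Fix $\alpha,\kappa,d_1$, and take $T=1$ and $\tau_1=1/2$. There are $K,c>0$ such that, for all large $n$ and every estimator, some distribution has a regular optimal regimen $g$, a regular regimen of zero risk, and*
$$P\big(\max\{\mathcal V(g)-\mathcal V(\hat g),\ \mathcal R_1(\hat g)-\tau_1\}\ge c\,n^{-\varrho}\big)\ge1/4.$$
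*The estimator may return a mixture. If $\kappa=\infty$ and either $\alpha<1$ or $\alpha=d_1=1$, the distribution also satisfies Assumptions 1–3 with fixed constants.*

## 4 Discussion

Under stagewise risk constraints, the backward target can be infeasible, and the exponent for matching its value decays geometrically with the horizon. Joint learning avoids both problems.

The bound in Theorem 5 is linear in $T$ when the regularity constants and dimensions are bounded. Its proof does not use nesting of the histories, so $H_t$ may be a summary of fixed dimension. The weight condition can also hold uniformly in $T$. Suppose that, under $g$, the number of randomizations a patient undergoes exceeds $k$ with probability at most $q^k$. Suppose also that each randomization selects the treatment prescribed by $g$ with probability at least $c_1$, and that $g$ agrees with the trial elsewhere. Then $P^g(W>v)\le(c_1v)^{-\kappa}$ with $\kappa=\log q/\log c_1$, for every $T$.

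Some limitations remain. Theorems 2 and 3 differ by logarithmic factors, and the lower bounds are minimax statements whose distributions depend on $n$. Algorithm 2 searches an exponentially large set, and we do not know an efficient implementation. Our upper bounds concern new estimators, not the support vector machine of LWFZ.

## Appendix A: Proofs

Constants $C$ may change from line to line and depend only on the parameters allowed in the statement being proved.

### A.1 Preliminaries and proof of Proposition 1

Fix a stage and drop its index. Integrals are taken with respect to the law of $H$. For $\lambda\ge0$, put
$$\delta_\lambda=\delta_Q-\lambda\delta_R,\qquad g_\lambda=\operatorname{sign}\delta_\lambda,\qquad\Gamma(\lambda)=r(g_\lambda),$$
$$v(g)=E[m_Q(H,g(H))],\qquad D(\lambda)=\max_g\,[v(g)-\lambda\{r(g)-\tau\}].$$
Pointwise maximization gives, for every rule $g$,
$$v(g)-\lambda\{r(g)-\tau\}=D(\lambda)-\int_{g\ne g_\lambda}|\delta_\lambda|.\tag{4}$$
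Thus $g_\lambda$ is the almost surely unique optimal rule for the budget $\Gamma(\lambda)$.

As $\lambda$ increases, $g_\lambda(h)$ can switch only to the less risky treatment, and it does so at $\lambda=\delta_Q(h)/\delta_R(h)$. Hence
$$\Gamma(\lambda)-\Gamma(\lambda')=\int_{g_\lambda\ne g_{\lambda'}}|\delta_R|\qquad(\lambda<\lambda').\tag{5}$$
Let $\Lambda=1/\delta_0$. By (5), $\Gamma$ is nonincreasing, and it is $B$-Lipschitz on $[0,\Lambda+1]$. Also $\Gamma(0)=\tau_{\max}$. Since $0\le v\le1$, we have $\Gamma(\lambda)\le\tau_{\min}+1/\lambda$. Therefore
$$\mathcal W:=\{\lambda:|\Gamma(\lambda)-\tau|\le\delta_0\}=[\lambda_-,\lambda_+]\subset(0,\Lambda).$$
Choose $\lambda^*$ with $\Gamma(\lambda^*)=\tau$, so that $g^*=g_{\lambda^*}$ almost surely. For $\lambda\in\mathcal W$, we have $|\delta_Q|\le\Lambda|\delta_R|$ on $\{g_\lambda\ne g_{\lambda^*}\}$. Consequently,
$$\int_{g_\lambda\ne g^*}|\delta_Q|\le\Lambda|\Gamma(\lambda)-\tau|.\tag{6}$$
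The convex function $D$ has derivative $\tau-\Gamma$ and minimum $D(\lambda^*)=v(g^*)$. The Lipschitz bound on $\Gamma$ gives
$$D(\lambda_\pm)\ge D(\lambda^*)+\delta_0^2/(2B).\tag{7}$$

Call a cube *pure* for a rule if the rule is constant on its intersection with $\mathcal H$. Let $F_j$ be the union of the impure cubes of level $j$. Every history in $F_j$ has $\Delta\le\sqrt d\,2^{-j}$. So for each rule in Assumption 3,
$$P(F_j)\le CN^{-\alpha},\qquad N=2^{jd}.\tag{8}$$

**Proof of Proposition 1.** Take $N+2$ equally spaced budgets from $\tau-\delta_0$ to $\tau+\delta_0$. The $N+1$ sets on which consecutive optimal rules disagree are almost surely disjoint. By (5), each has probability at least $2\delta_0/(N+1)$.

There are only $N$ cubes of level $j$. Hence one of these sets contains no trace $I\cap\mathcal H$ of positive probability. If a cube is pure for both rules and meets that set, then its trace is contained in the set. The set is therefore covered almost surely by cubes that are impure for one of the two rules. Now (8) gives $2\delta_0/(N+1)\le CN^{-\alpha}$. Letting $j\to\infty$ yields $\alpha\le1$. ∎

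### A.2 Proof of Theorem 2

Let $\hat U_t(h)=m_{\hat Q_t}(h,\hat g_t(h))$, with the fitted rules held fixed. Put $e_t=E|\hat U_t(H_t)-U_t(H_t)|$ and $e_{T+1}=0$.

Fix a stage $t$, condition on the folds used at later stages, and drop the index. The tower property and positivity give
$$e:=\sum_{a=\pm1}\int|m_{\hat Q}(\cdot,a)-m_Q(\cdot,a)|\le e_{t+1}/c_1.$$
Set
$$\eta=\frac{\log^3n}n,\qquad a_n=e+\eta^{\alpha/(1+\alpha)},\qquad b_n=\sqrt e+\eta^{\alpha/(1+3\alpha)}.$$
The induction in Step 4 ensures that $a_n$ and $b_n$ tend to zero uniformly.

**Step 1: concentration.** There are at most $2(2n)^d$ cubes of level at most $J$. Apply Bernstein's inequality to $Z\,\mathbb I(H\in I)$ for $Z\in\{1,A\hat Q/p,AR/p\}$, all of which are bounded by $c_1^{-T}$. With probability at least $1-n^{-2}$, every deviation is at most $C\sqrt{\ell\{P(I)+\ell\}}$. The case $Z=1$ shows that $P(I)+\ell$ and $\mathbb P_n(I)+\ell$ are comparable. For $C_0$ large enough, it follows that
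$$\Big|M_\lambda(I)-\int_I(\delta_{\hat Q}-\lambda\delta_R)\Big|\le\omega_\lambda(I)\le C(1+\lambda)\{\sqrt{\ell P(I)}+\ell\}\tag{9}$$
for all $I$ and $\lambda$.

Now condition also on the first fold. There are $n^2$ adjacent pairs of candidates, and initial segments have at most $k+1$ traces on $k$ points. Symmetrization, Hoeffding's inequality and a union bound give the following with probability at least $1-n^{-2}$. For every candidate, and every rule obtained by joining adjacent candidates along an initial segment,
$$|\hat r(g)-r(g)|\le\epsilon_0,\qquad|\hat v(g)-v(g)|\le\epsilon_0+e.\tag{10}$$
We work on both events.

**Step 2: accuracy of the candidates.**

**Lemma 8.** *For every grid point $\lambda$ within $1/n$ of $\mathcal W$, the set $\mathcal E=\{\tilde g_\lambda\ne g_\lambda\}$ satisfies*
$$\int_{\mathcal E}|\delta_\lambda|\le Ca_n,\qquad\int_{\mathcal E}|\delta_R|\le Cb_n.$$

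*Proof.* For large $n$ we have $|\Gamma(\lambda)-\tau|\le2\delta_0$, so we may use the version of $g_\lambda$ from Assumption 3. Fix $j\le J$ and put $N=2^{jd}$. Each $h\in\mathcal E\setminus F_j$ lies in a maximal pure cube $I$ of level at most $j$. There are two cases.

If $I$ is not significant, then purity and (9) give
$$\int_I|\delta_\lambda|=\Big|\int_I\delta_\lambda\Big|\le2\omega_\lambda(I)+\int_I|\delta_{\hat Q}-\delta_Q|.$$
There are at most $2^{id}$ maximal pure cubes of level $i$, and for $i\ge1$ they lie in $F_{i-1}$. By (8), the Cauchy–Schwarz inequality and $\alpha\le1$, the sum of $\omega_\lambda(I)$ over all such cubes with $i\le j$ is at most
$$C\sum_{i\le j}\Big\{\sqrt{\ell\,2^{id(1-\alpha)}}+\ell2^{id}\Big\}\le C\Big\{\sqrt{\eta N^{1-\alpha}}+\eta N\Big\}.$$

If $I$ is significant, then the smallest significant cube $I'$ containing $h$ lies inside $I$ and is pure. Since $h\in\mathcal E$, (9) shows that $\int_{I'}(\delta_{\hat Q}-\lambda\delta_R)$ has the sign opposite to $g_\lambda$. Hence $\int_{I'}|\delta_\lambda|\le\int_{I'}|\delta_{\hat Q}-\delta_Q|$. The maximal cubes among these $I'$ are disjoint, so together they contribute at most $e$.

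Combining the two cases,
$$\int_{\mathcal E\setminus F_j}|\delta_\lambda|\le C\Big\{e+\sqrt{\eta N^{1-\alpha}}+\eta N\Big\}.\tag{11}$$
The first claim follows from (8) and (11) with $N\asymp\eta^{-1/(1+\alpha)}$.

For the second claim, take $N\asymp\eta^{-1/(1+3\alpha)}$. Then $P(F_j)\le Cb_n$, and the right side of (11) is at most $Cb_n^2$. Splitting according to whether $|\delta_Q/\delta_R-\lambda|\le b_n$ gives
$$\int_{\mathcal E}|\delta_R|\le P(F_j)+2Bb_n+b_n^{-1}\int_{\mathcal E\setminus F_j}|\delta_\lambda|\le Cb_n.\qquad∎$$

**Step 3: the selected multiplier.** By Lemma 8 and (10), $|\hat r(\tilde g_\lambda)-\Gamma(\lambda)|\le Cb_n$ at grid points within $1/n$ of $\mathcal W$. Since $\Gamma(\lambda_\pm)=\tau\mp\delta_0$, a crossing exists in $\mathcal W$. Every crossing in $\mathcal W$ has $|\Gamma(\lambda)-\tau|\le Cb_n$, and therefore $D(\lambda)\le D(\lambda^*)+Cb_n$ by convexity.

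We also have $|\hat D-D|\le Ca_n$ on $\mathcal W$. The upper bound on $\hat D$ follows from (10). For the lower bound, use the candidate at the nearest grid point, together with (4) and Lemma 8.

By (7), $\hat D(\lambda_\pm)>\hat D(\lambda^*)$ for large $n$. Since $\hat D$ is convex, it is at least $D(\lambda^*)+\delta_0^2/(2B)-Ca_n$ outside $\mathcal W$. Thus, for large $n$,
$$\hat\lambda\in\mathcal W,\qquad|\Gamma(\hat\lambda)-\tau|\le Cb_n.\tag{12}$$

**Step 4: calibration and induction.** Assumption 2 implies that $H$ has no atoms, so the observed histories are distinct almost surely. Each calibration step therefore changes $\hat r$ by at most $C/n$. By (10),
$$\tau-3\epsilon_0\le r(\hat g)\le\tau.\tag{13}$$
At every history, $\hat g$ agrees with one of the two candidates. Also $P(g_{\hat\lambda}\ne g_{\hat\lambda+1/n})\le B/n$. Hence both bounds of Lemma 8 hold for $\{\hat g\ne g_{\hat\lambda}\}$. Using $|\delta_Q|\le|\delta_{\hat\lambda}|+\Lambda|\delta_R|$, (6) and (12), we obtain
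$$e_t\le e+\int_{\hat g\ne g^*}|\delta_Q|\le C\big\{\sqrt{e_{t+1}}+\eta^{\alpha/(1+3\alpha)}\big\}.$$
Backward induction gives $e_t\le C\eta^{2^{t-T}\alpha/(1+3\alpha)}$.

At stage 1 we use a sharper bound. Feasibility gives $v(\hat g_1)\le v(g_1^*)$. In the other direction, (4), (13) and Lemma 8 give
$$v(\hat g_1)\ge D(\hat\lambda)-3\Lambda\epsilon_0-Ca_n\ge v(g_1^*)-Ca_n.$$
Since $v(g_1^*)=\mathcal V(g^*)$ and $|\mathcal V(\hat g)-v(\hat g_1)|\le e$, we conclude that
$$|\mathcal V(\hat g)-\mathcal V(g^*)|\le C\{e_2+\eta^{\alpha/(1+\alpha)}\}\le C\eta^{\rho_T}.$$
The total failure probability is at most $2Tn^{-2}\le1/n$. ∎

### A.3 Proof of Theorem 3

**Step 1: the history spaces.** For $\alpha<1$, construct a Cantor set $\mathcal C\subset[0,1]^d$ by repeatedly keeping the $2^d$ corner subcubes of relative side $\beta=2^{-1/\alpha}<1/2$. Let $X\in\mathcal C$ have independent uniform address digits. Let $\Phi(z)\in[0,1]$ be the number whose base-$2^d$ digits are the address of $z$. Then $\Phi(X)$ is uniform.

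Suppose that two addresses first differ at position $k+1$. The points are then at least $(1-2\beta)\beta^k$ apart, and their $\Phi$-values differ by at most $2^{-dk}=\beta^{k\alpha d}$. Thus
$$|\Phi(z)-\Phi(z')|\le C\|z-z'\|^{\alpha d}.$$
For $\alpha=d=1$, take $\mathcal C=[0,1]$, $X$ uniform and $\Phi(z)=z$. In both cases, let $V$ be the increasing function of $\Phi(X)$ that has the triangular density on $[-1,1]$.

A history will consist of $X$ and an independent discrete label. We encode it as $z+sX$, where $(z,s)$ depends on the label. The *piece* $z+s\mathcal C$, of size $s$, is placed at distance at least $s$ from all other pieces. If a rule is a threshold in $V$ on each piece, then
$$P(\Delta\le u\mid\text{piece})\le C(u/s)^{\alpha d}.\tag{14}$$
For $u\ge s$ this is trivial. For $u<s$, the event forces $\Phi(X)$ to lie within $C(u/s)^{\alpha d}$ of the threshold.

For a small constant $c$, the unit cube holds a bounded number of *large* pieces of size $c$ together with $O(m)$ *small* pieces of size $cm^{-1/d}$. If the small pieces have total probability $m^{-\alpha}$, summing (14) gives $P(\Delta\le u)\le Ku^{\alpha d}$, with $K$ independent of $m$.

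**Step 2: the distributions.** Let $L$ be the least integer with $L\ge\log n$ and $L\equiv1\pmod4$. Put
$$m=\big\lceil(L^2n)^{1/(1+3\alpha)}\big\rceil,\qquad w_1=1,\qquad w_T=m^{-\alpha},\qquad w_t=\Big(\frac{w_T}{2L}\Big)^{2^{t-T}}\quad(1<t<T).$$
For large $n$ the $w_t$ decrease in $t$. Let $1=S_1\ge S_2\ge\dots\ge S_T$ be binary with $P(S_t=1)=w_t$, and let $\iota$ be uniform on $\{1,\dots,m\}$. The variables $X$, $(S_t)_t$ and $\iota$ are independent and unaffected by treatment. Treatments are fair coins.

The label at stage $t$ is $(A_1,\dots,A_{t-1},S_1,\dots,S_t)$. If $t=T$ and $S_T=1$, the label also includes $\iota$ and its piece is small. All other pieces are large.

Write $\sigma_t=A_1\cdots A_{t-1}$, with $\sigma_1=1$. For a parameter $\xi\in[-L,L]^m$, define
$$b_t=\begin{cases}1+V/2,&t=1\text{ or }S_t=0,\\1+\sigma_tw_tV,&1<t<T,\ S_t=1,\\1+\sigma_Tw_T(\xi_\iota+V),&t=T,\ S_T=1.\end{cases}$$
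Let $Y_t=A_tb_t/2$ for $t<T$, and let $Y_T\in\{-1,1\}$ have conditional mean $A_Tb_T/2$. Set $R_t=\mathbb I(A_t=1)$, which is acute. We rescale the rewards at the end.

Let $\bar\xi=m^{-1}\sum_j\operatorname{sign}\xi_j$. Call $\xi$ *admissible* if $|\xi_j|\ge1$ for all $j$ and $|\bar\xi|\ge1/(2L)$.

**Step 3: the backward target.** Fix an admissible $\xi$. Define
$$\mu_T=w_T\xi_\iota,\qquad\mu_t=\frac{w_{t+1}}{w_t}E[\operatorname{sign}\mu_{t+1}]\quad(t<T).$$
The choice of the $w_t$ gives $w_t\le|\mu_t|=o(1)$ for $t\ge2$. Moreover, $\mu_1=o(1)$ has the sign of $\bar\xi$, and
$$|\mu_1|\ge\varepsilon:=\{w_T/(2L)\}^{2^{2-T}}\ge c\,n^{-\rho_T}/\log^2n.$$

Call a term *free* if it does not depend on any treatment. We claim that, for $t\ge2$,
$$\delta_{Q_t}=1+(1-S_t)\frac V2+S_t\sigma_t(\mu_t+w_tV),\qquad U_t=\frac12S_t\sigma_t\operatorname{sign}\mu_t+\text{a free term}.\tag{15}$$
At stage $T$, the definition gives $m_{Q_T}(h,a)=a\delta_{Q_T}(h)/2$ with the stated contrast. At an earlier stage, the formula for $U_{t+1}$ gives
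$$m_{Q_t}(H_t,a)=\frac a2(b_t+S_t\sigma_t\mu_t)+\text{a free term},$$
which again yields the stated contrast. For $t\ge2$, the law of $\delta_{Q_t}-1$ is continuous and symmetric. As $\tau_t=1/2$, it follows that $g_t^*=\operatorname{sign}(\delta_{Q_t}-1)$, and so
$$g_t^*\delta_{Q_t}=\operatorname{sign}(\delta_{Q_t}-1)+|\delta_{Q_t}-1|.$$
The absolute value is free. Almost surely, the sign equals $\sigma_t\operatorname{sign}\mu_t$ when $S_t=1$ and $\operatorname{sign}V$ when $S_t=0$. This proves (15).

At stage 1, the same calculation gives $\delta_{Q_1}=1+V/2+\mu_1$. So $g_1^*$ treats the upper three quarters of $V$, and $E[g_1^*]=1/2$.

We can now check the assumptions. Each $\delta_{Q_t}$ is positive and $\delta_{R_t}=1$, so $\tau_{t,\min}=0$ and $\tau_{t,\max}=1$. The density of $\delta_{Q_t}$ is a finite mixture of triangular densities and is bounded by $2+w_t/w_t=3$. On each piece, $\delta_{Q_t}$ is affine in $V$. Every optimal rule is therefore a threshold there, and Step 1 gives Assumption 3.

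Adding the terms in the recursion, and using $E[V]=0$ and $|\mu_t|\ge w_t$, gives
$$\mathcal V_\xi(g^*)=c_n+\frac{\mu_1}4+\frac12\sum_{t=2}^Tw_tE|\mu_t|,$$
where $c_n$ does not depend on $\xi$. The summands with $t\le T-2$ do not depend on $\xi$ either. The summand with $t=T$ is at most $Lw_T^2=o(\varepsilon)$. The summand with $t=T-1$ is present only if $T\ge3$, and is then at most $w_T=o(\varepsilon)$. Hence, uniformly in admissible $\xi$,
$$\mathcal V_\xi(g^*)=c_n'+\mu_1/4+o(\varepsilon),$$
where $c_n'$ does not depend on $\xi$.

On the other hand, $|\mathcal V_\xi(g)-\mathcal V_0(g)|\le Lw_T^2$ for every regimen $g$. Therefore, for large $n$,
$$|\mathcal V_\xi(\hat g)-\mathcal V_\xi(g^*)|\le\varepsilon/8\quad\Longrightarrow\quad\operatorname{sign}\{\mathcal V_0(\hat g)-c_n'\}=\operatorname{sign}\bar\xi.\tag{16}$$
The quantity $\mathcal V_0(\hat g)-c_n'$ is a function of the estimator alone.

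**Step 4: the sign of $\bar\xi$ cannot be learned.** Under the prior $\Pi_+$, let the $\xi_j$ be independent, with $\xi_j=L-2i$ having probability $2^{1-L}\binom Li$ for even $i\in\{0,\dots,L\}$. Define $\Pi_-$ in the same way with odd $i$.

The $L$-th finite difference annihilates polynomials of degree below $L$, so the two coordinate laws have the same moments of order below $L$. The identity $\sum_{i\le k}(-1)^i\binom Li=(-1)^k\binom{L-1}k$ gives
$$E_\pm[\operatorname{sign}\xi_j]=\pm2^{1-L}\binom{L-1}{(L-1)/2},$$
whose magnitude is at least $1/L$. By Chebyshev's inequality, with $\Pi_\pm$-probability at least $1-4L^2/m$, the parameter is admissible and $\pm\bar\xi>0$.

To compare the two mixture laws, condition on all data except the final rewards. The law of what we condition on does not depend on $\xi$. Let $n_j$ be the number of patients with $S_T=1$ and $\iota=j$. Their likelihood ratio relative to $\xi=0$ is
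$$\prod_i(1+w_T\xi_j\psi_i),\qquad\psi_i=\frac{Y_{iT}A_{iT}\sigma_{iT}}{2+Y_{iT}A_{iT}b^0_{iT}},$$
where $b_T^0$ is $b_T$ at $\xi=0$. Under $\xi=0$, the $\psi_i$ are conditionally independent, with mean zero and second moment $1/\{4-(b_{iT}^0)^2\}\le1$.

Expand the product into orthogonal monomials. The terms of degree below $L$ cancel between the two priors. The conditional total variation distance in group $j$ is thus at most
$$\Big\{\sum_{k\ge L}\binom{n_j}k(Lw_T)^{2k}\Big\}^{1/2}.$$
The groups are conditionally independent under each prior. Also $E\binom{n_j}k\le(nw_T/m)^k/k!$ and $L^2nw_T^3\le m$. By Jensen's inequality, the total variation distance between the mixtures is at most
$$m\Big(\sum_{k\ge L}\frac1{k!}\Big)^{1/2}\le m\sqrt{2/L!}\longrightarrow0.$$
Every test between the priors therefore has average error at least $1/2-o(1)$. By (16), for some admissible $\xi$ the value error exceeds $\varepsilon/8$ with probability at least $1/3$.

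Finally, replace $Y_t$ by $(1+Y_t)/(2T)$. This leaves $g^*$ unchanged, divides value differences by $2T$, and gives $B=6T$. ∎

**The last assertion of Remark 4.** Use this construction with $\alpha=d=1$, so that $\rho_T=2^{-T}$. List $X$, the treatments and indicators in the label, the past outcomes and, at stage $T$, $S_T\iota/m$ as separate coordinates. The experiment is unchanged, and $d_t\le4T$. Every optimal rule satisfies
$$P(\Delta\le u)\le2u+m^{-1}\mathbb I(u\ge1/m)\le3u.$$
So the noise condition of LWFZ holds with $\alpha_t=1/d_t$. Their theorem would then give every exponent below $1/(8T+3)$, which exceeds $2^{-T}$ for $T\ge6$.

### A.4 Proof of Theorem 5 and Corollary 6

Given a regimen $g$, define a plan $\pi^g$ as follows. A cube that meets $\mathcal H_t$ receives the value of $g_t$ if it is pure, and $0$ otherwise. A cube that misses $\mathcal H_t$ inherits the label of its parent.

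**Lemma 9.** *Fix an outcome $Z\in[0,1]$.*

*(i) With probability at least $1-2e^{-x}$, $\mathrm{LB}(Z,\pi)\le E^{g^\pi}[Z]$ for all plans $\pi$.*

*(ii) If $g$ is regular, then with probability at least $1-e^{-x}$, $\mathrm{LB}(Z,\pi^g)\ge E^g[Z]-\epsilon_n$.*

*Proof.* For an integrable $X\ge0$ and $u>0$,
$$E\Big[1+\frac Xu\Big]\le e^{E[X]/u},\qquad E\Big[\Big(1+\frac Xu\Big)^{-1}\Big]\le e^{-E[X/(u+X)]}.$$
By Markov's inequality, each of the following two bounds fails with probability at most $e^{-y}$ (see also Sakhi et al., 2024):
$$E[X]-E\Big[\frac{X^2}{u+X}\Big]-\frac{uy}n\ \le\ u\,\mathbb P_n\log\Big(1+\frac Xu\Big)\ \le\ E[X]+\frac{uy}n.\tag{17}$$

(i) The event $\Sigma_j$ is determined by at most $2T$ maps, each with at most $3^{2^j}$ possibilities. Apply the upper bound in (17) with $X=ZW\mathbb I_{\Sigma_j}$, $u=u_k$ and $y=x_{j,k}$. The total failure probability is at most
$$\sum_{j\ge0}\sum_{k\in\mathbb Z}9^{T2^j}e^{-x_{j,k}}\le2e^{-x}.$$
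The $\Sigma_j$ are disjoint, and on each of them the patient follows $g^\pi$. Hence $\sum_jE[ZW\mathbb I_{\Sigma_j}]\le E^{g^\pi}[Z]$. This remains true when some treatment probabilities vanish, because $Z\ge0$.

(ii) Put $q_j=2^{-\alpha j}$ and $\nu=n/x$. As in (8), regularity gives $P^g(G_j^c)\le CTq_j$, and hence $P^g(\Sigma_j)\le CTq_j$. Let $j_*$ be the largest $j$ with $\nu q_j^{1+\theta}\ge1$. Since $\alpha(1+\theta)>1$, we have $0\le j_*\le\log_2\nu\le J$. Also $q_{j_*}\asymp\nu^{-1/(1+\theta)}$.

If $\theta\le1$, take $s=1$. Otherwise, fix $s$ with $1/\theta<s<\min(1,\kappa)$. In both cases $s<\kappa$. Integrating the upper quantiles of $W$ gives
$$E^g[W^s\mathbb I_{\Sigma_j}]\le\int_0^{P^g(\Sigma_j)}(Kv^{-1/\kappa})^s\,dv\le CTq_j^{1-s/\kappa}.$$
Patients in $\Sigma_j$ follow $g$, and $W<\infty$ almost surely under $P^g$. So for $X=ZW\mathbb I_{\Sigma_j}$, a change of measure gives
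$$E[X]=E^g[Z\mathbb I_{\Sigma_j}],\qquad E\Big[\frac{X^2}{u+X}\Big]\le E^g\big[\mathbb I_{\Sigma_j}\min(1,W/u)\big]\le CTu^{-s}q_j^{1-s/\kappa}.$$

For $j\le j_*$, choose $k_j$ so that $u_{k_j}$ is within a factor of two of
$$\big(\nu q_j^{\,1-s/\kappa+1/\alpha}\big)^{1/(1+s)}.$$
Apply the lower bound in (17) with $y=x_{j,k_j}$, and discard the summands of (3) with $j>j_*$. Since $3T2^j+x\le4Txq_j^{-1/\alpha}$, we obtain, with probability at least $1-e^{-x}$,
$$E^g[Z]-\mathrm{LB}(Z,\pi^g)\le CTq_{j_*}+CT\nu^{-\frac s{1+s}}\sum_{j\le j_*}q_j^{\frac{1-s\theta}{1+s}}+\frac2n\sum_{j\le j_*}u_{k_j}|k_j|.\tag{18}$$

The middle term of (18) is a geometric sum. It is at most $CT\nu^{-1/2}$ if $\theta<1$, and at most $CT\nu^{-1/2}\log(e\nu)$ if $\theta=1$. If $\theta>1$, its last summand dominates, and it is at most $CT\nu^{-1/(1+\theta)}$.

It remains to bound the last term. If $s=1$, then $|k_j|\le C(1+j)+\log_2x\le Cx2^j$, so this term is absorbed by the middle one. If $s<1$, then $|k_j|\le Cx\log(e\nu)$ and $u_{k_j}\le2\nu^{1/(1+s)}$. The term is then at most $C\nu^{-s/(1+s)}\log^2(e\nu)$. This is at most $C\nu^{-1/(1+\theta)}$, because $s\theta>1$. ∎

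**Proof of Theorem 5.** Part (a) follows from Lemma 9(i) with $Z=1-R_t$ for $t\le T$. The bounds extend to mixtures by linearity.

For (b), apply both parts of the lemma to these outcomes and to $\sum_tY_t$. The plan $\pi^g$ qualifies, and its objective is at least $\mathcal V(g)-\epsilon_n$. The value of the selected plan is at least its own objective, which proves (b).

For (c), apply Lemma 9(ii) also to $g^0$. Mix $\pi^{g^0}$ and $\pi^g$ with weights $\gamma=\epsilon_n/\zeta$ and $1-\gamma$. For this mixture,
$$1-\mathrm{LB}(1-R_t,\cdot)\le\tau_t-\gamma\zeta+\epsilon_n=\tau_t,$$
so it qualifies. Its objective is at least $(1-\gamma)\mathcal V(g)-\epsilon_n\ge\mathcal V(g)-2\epsilon_n/\zeta$. ∎

**Proof of Corollary 6.** For $0<\epsilon\le\delta_0$, let $g_t'=g_{t,\tau_t-\epsilon}$. By positivity, the law of $H_t$ under any regimen has density at most $c_1^{1-t}$ with respect to its law in the trial, and $W\le c_1^{-T}$. So $g'$ is $(\alpha,\infty,K')$-regular, with $K'$ independent of $\epsilon$. The same holds for each $g_t'$ in its single-stage problem.

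Take $\epsilon=\epsilon_n$ for these parameters. This is at most $\delta_0$ when $x\le cn$. Apply Lemma 9 to the total reward, and with $T=1$ to each one-step constraint. As in the proof of Theorem 5(b), the output satisfies (2) and $\mathcal V(\hat g)\ge\mathcal V(g')-\epsilon_n$. Telescoping and (6) give
$$\mathcal V(g^*)-\mathcal V(g')=\sum_tE^{g'}\big[U_t(H_t)-m_{Q_t}(H_t,g_t'(H_t))\big]\le\sum_tc_1^{1-t}\,\frac{\epsilon_n}{\delta_0}.$$
By Proposition 1, $\varrho=\alpha/(1+\alpha)$. ∎

### A.5 Proof of Theorem 7

**The case $\theta\ge1$.** Let $m$ be the least even integer for which $w=m^{-\alpha}$ satisfies $nw^{1+\theta}\le1/4$. Then $w\asymp n^{-\varrho}$. Use the encoding of Section A.3, with one large piece of probability $1-w$ and $m$ small pieces of probability $w/m$ each. If $(\alpha,d_1)$ is outside the range covered there, let $X$ be uniform on two opposite corners of the cube, with $V=\pm1$. Bound (14) then holds trivially.

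Let $p(1|H)=1/2$ on the large piece and $p(1|H)=w^{1/\kappa}/2$ on the small pieces. Choose signs with $\xi_{2i}=-\xi_{2i-1}$. Set $R=\mathbb I(A=1)$ and $Y=Rb$, where $b=1/2+V/4$ on the large piece and $b=1/2+\xi_j/4+V/8$ on the $j$-th small piece.

By symmetry, $g=\operatorname{sign}(b-1/2)$ has risk $1/2$ and is optimal. Under any rule, $W\le2$ except on an event of probability at most $w$, on which $W=2w^{-1/\kappa}$. Together with (14), this shows that $g$ and the zero-risk rule $-1$ are regular. In the last case of the theorem, $b$ is positive and has a continuous density bounded by $8$, so Assumptions 1–3 also hold.

Let $\mathrm{err}\in[0,1]$ be the probability that $\hat g$ disagrees with $g$, conditional on the small pieces. Then
$$\mathcal V(g)-\mathcal V(\hat g)+\tfrac12\{\mathcal R_1(\hat g)-\tfrac12\}=E\big[|b-\tfrac12|\,\mathbb I(\hat g\ne g)\big]\ge w\cdot\mathrm{err}/8.$$
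Give the pairs independent uniform signs. The data carry no information about the sign of a pair unless some patient in that pair is treated. This has probability at most $nw^{1+1/\kappa}/m=nw^{1+\theta}\le1/4$. Hence the prior mean of $\mathrm{err}$ is at least $3/8$. For some choice of signs, therefore, $P(\mathrm{err}\ge1/8)\ge1/4$. On that event, the maximum in the theorem is at least $w/96$.

**The case $\theta<1$.** Let $H$ be constant, $R=0$ and $p=1/2$. Let $Y$ be Bernoulli with mean $1/2\pm A/(8\sqrt n)$. Every rule is regular. The Kullback–Leibler divergence between the two sample laws is at most $4/15$, so their total variation distance is below $1/2$. Under one of them, with probability at least $1/4$, the estimated regimen gives the worse treatment to at least half of the patients. Its regret is then at least $1/(8\sqrt n)$. ∎

## References

Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S. (2019). An adaptive nearest neighbor rule for classification. *NeurIPS*. arXiv:1905.12717.

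Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Jin, Y., Ren, Z., Yang, Z. and Wang, Z. (2022). Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

Lei, C. and Qu, A. (2026). Risk-aware quantile learning for personalized dynamic treatment regimes. arXiv:2608.05434.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Liu, M., Wang, Y., Fu, H. and Zeng, D. (2024a). Learning optimal dynamic treatment regimens subject to stagewise risk controls. *Journal of Machine Learning Research* 25(128), 1–64. arXiv:2212.12501.

Liu, M., Wang, Y., Fu, H. and Zeng, D. (2024b). Controlling cumulative adverse risk in learning optimal dynamic treatment regimens. *Journal of the American Statistical Association* 119, 2622–2633.

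Rigollet, P. and Tong, X. (2011). Neyman–Pearson classification, convexity and stochastic constraints. *Journal of Machine Learning Research* 12.

Sakaguchi, S. (2021). Estimation of optimal dynamic treatment assignment rules under policy constraints. arXiv:2106.05031.

Sakhi, O., Aouali, I., Alquier, P. and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*. arXiv:2405.14335.

Scott, C. and Nowak, R. (2005). A Neyman–Pearson approach to statistical learning. *IEEE Transactions on Information Theory* 51.

Scott, C. and Nowak, R. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory* 52.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics* 35.

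Wang, Y., Fu, H. and Zeng, D. (2018). Learning optimal personalized treatment rules in consideration of benefit and risk: With an application to treating type 2 diabetes patients with insulin therapies. *Journal of the American Statistical Association* 113.

Zhao, Y.-Q., Zeng, D., Laber, E. B. and Kosorok, M. R. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *Journal of the American Statistical Association* 110.
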